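# A Short Regret Analysis of Double Auctions with Two-sided Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Sankararaman study a repeated double auction in which buyers and sellers learn their own valuations by trading. For confidence bound bidding under average pricing, they obtain logarithmic social regret, logarithmic regret for agents who should not trade, and $O(\sqrt{T\log T})$ regret for agents who should. We derive these guarantees from two short lemmas. One limits how much a single agent can overbid, and the other pairs up the misallocated agents of a single round. The proof needs no separate analysis of the price process, and it improves the dependence on the size of the market. A market with four agents shows that the published statements need corrections to some gaps and constants, and we prove the corrected statements.

## 1 Introduction

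Traders in online marketplaces often find out what a good is worth to them only by buying or selling it. Basu and Sankararaman [1] model this as a double auction with bandit feedback on both sides. Buyers bid upper confidence bounds (UCB), sellers bid lower confidence bounds (LCB), and trade takes place at the average of the two marginal bids.

The difficulty is that one agent's error changes the allocation and the price for everyone. The proof in [1], which is the only one we know, handles this in stages. It bounds how often one agent displaces another, how often each optimal participant misses a trade, and how often two non-participants trade together. Its longest step then follows the identities of the marginal traders over time to bound the cumulative price error.

We instead charge the regret of each round to the overbids of agents who trade in that round. Such agents receive a new sample, so their overbids shrink whatever the rest of the market does.

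### 1.1 Main Contributions

1. We give a short, self-contained proof of the social and individual regret bounds, Theorems 1 and 2 of [1], in corrected form. It covers heterogeneous confidence parameters down to $\alpha_{\min}=4$, unbounded sub-Gaussian noise and unbounded bids.
   - For participants, a one-round inequality replaces the price analysis. The leading term is exactly that of [1].
   - The same two lemmas give a social regret bound that scales with $M+N$ rather than $MN$.

2. We show that the two theorems are false as printed. All their stated rates hold when the truthful price clears the market, and our bounds also cover the case where it does not.

## 2 System Model

There are $N$ buyers with valuations $B_1\ge\dots\ge B_N$ and $M$ sellers with valuations $S_1\le\dots\le S_M$, all in $[0,V]$. No agent knows her own valuation. We set $B_{N+1}=-\infty$ and $S_{M+1}=+\infty$, and write $z^+=\max(z,0)$.

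### 2.1 Interaction Protocol

In each of $T\ge2$ rounds, every seller offers one unit of a common good and every buyer wants one. In round $t$, buyer $i$ bids $b_i(t)$ and seller $j$ bids $s_j(t)$. An agent who trades observes her valuation plus noise. The noise terms $\nu$ are i.i.d. and satisfy $\mathbb E e^{\lambda\nu}\le e^{\lambda^2/2}$ for all real $\lambda$. An agent who does not trade is *idle* and gets no sample.

### 2.2 Average price mechanism

Sort the bids as $b_{(1)}\ge b_{(2)}\ge\cdots$ and $s_{(1)}\le s_{(2)}\le\cdots$, breaking ties arbitrarily. Let $K(t)$ be the largest $k$ with $b_{(k)}\ge s_{(k)}$, or $0$ if there is none. The first $K(t)$ agents on each side trade at the price
$$p(t)=\tfrac12\big(b_{(K(t))}+s_{(K(t))}\big).$$

### 2.3 Regret definition

Truthful bids would give $K^*\ge1$ trades at the price $p^*=(B_{K^*}+S_{K^*})/2$. Agents with index at most $K^*$ are *participants*, and the others are *non-participants*. The individual regrets are
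$$R_{b,i}(T)=T(B_i-p^*)\mathbf 1(i\le K^*)-\mathbb E\sum_{t:\,i\text{ trades}}(B_i-p(t)),$$
$$R_{s,j}(T)=T(p^*-S_j)\mathbf 1(j\le K^*)-\mathbb E\sum_{t:\,j\text{ trades}}(p(t)-S_j).$$

The *holders* in a round are the $M$ agents who end it with a unit, namely the trading buyers and the idle sellers. The welfare of the round is the sum of their valuations. The social regret $R_{SW}(T)$ is the expected total loss of welfare relative to truthful bidding.

## 3 Decentralized Bidding

Let $n_a(t)$ count the trades of agent $a$ in rounds $1,\dots,t$. Let $\hat b_i(t)$ and $\hat s_j(t)$ be the agents' sample means. The UCB and LCB bids of [1] are
$$b_i(t+1)=\hat b_i(t)+\sqrt{\frac{\alpha_{b,i}\log t}{n_{b,i}(t)}},\qquad s_j(t+1)=\hat s_j(t)-\sqrt{\frac{\alpha_{s,j}\log t}{n_{s,j}(t)}}.\tag{1}$$
Each agent chooses her own parameter $\alpha_a\in[4,\alpha_{\max}]$. The bids before an agent's first trade are unspecified in [1]. We let such a buyer bid $V$ and such a seller bid $0$.

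## 4 Regret Upper Bound

Put
$$W=(2+\sqrt{\alpha_{\max}})\sqrt{\log T},\qquad \Delta=\min_{i,j}\{|B_i-p^*|,\,|S_j-p^*|\}.$$
For non-participants, define the gaps
$$g_{b,i}=\min(B_{K^*},S_{K^*+1})-B_i,\qquad g_{s,j}=S_j-\max(S_{K^*},B_{K^*+1}).$$
These gaps also appear in the social regret lower bound of [1]. A bound with a zero denominator is read as $+\infty$.

**Theorem 1.** *Under the bids (1),*
$$R_{SW}(T)\le\sum_{i\le K^*<i'}\frac{W^2}{B_i-B_{i'}}+\sum_{j\le K^*<j'}\frac{W^2}{S_{j'}-S_j}+\sum_{i',j'>K^*}\frac{4W^2}{S_{j'}-B_{i'}}+4(M+N)V.$$

**Theorem 2.** *Under the bids (1), participants $i,j\le K^*$ satisfy*
$$R_{b,i}(T)\le W\sqrt T+C_bW^2+8(M+N)V,\qquad R_{s,j}(T)\le W\sqrt T+C_sW^2+8(M+N)V,$$
*where*
$$C_b=\frac{N-K^*+1}{\Delta}+8(M-K^*+1)\sum_{k>K^*}\frac{(B_k-p^*)^+}{g_{b,k}^2},$$
$$C_s=\frac{M-K^*+1}{\Delta}+8(N-K^*+1)\sum_{k>K^*}\frac{(p^*-S_k)^+}{g_{s,k}^2}.$$
*Non-participants $i,j>K^*$ satisfy*
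$$R_{b,i}(T)\le\frac{4\sqrt{M-K^*+1}\;W^2}{g_{b,i}}+4(M+N)V,\qquad R_{s,j}(T)\le\frac{4\sqrt{N-K^*+1}\;W^2}{g_{s,j}}+4(M+N)V.$$

The proof also yields a bound with one term for each non-participant.

**Corollary 3.** $\displaystyle R_{SW}(T)\le\sum_{i>K^*}\frac{8W^2}{g_{b,i}}+\sum_{j>K^*}\frac{8W^2}{g_{s,j}}+4(M+N)V.$

We say that $p^*$ *clears the market* if $B_{K^*+1}<p^*<S_{K^*+1}$, so that no non-participant would gain by trading at $p^*$. In that case the sums in $C_b$ and $C_s$ vanish, and all the gaps $g$ are at least $2\Delta$. Table 1 gives the resulting rates.

| Regret | Stated in [1] | Proved here |
|---|---|---|
| Social | $O\big(\frac{MN}{\Delta}\log T\big)$ | $O\big(\frac{M+N}{\Delta}\log T\big)$ |
| Participant buyer | $W\sqrt T+O\big(\frac{(M-K^*+1)(N-K^*+1)}{\Delta}\log T\big)$ | $W\sqrt T+O\big(\frac{N-K^*+1}{\Delta}\log T\big)$ |
| Non-participant buyer | $O\big(\frac{\sqrt M}{\Delta}\log T\big)$ | $O\big(\frac{\sqrt M}{\Delta}\log T\big)$ |

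*Table 1: Rates when $p^*$ clears the market, omitting terms independent of $T$. For sellers, exchange $M$ and $N$.*

Apart from these improvements, our statements differ from the printed ones in four ways.

**Social regret:** The third sum in Theorem 1 has a factor $4$ that is absent from [1]. It arises because both confidence widths help to close the gap $S_{j'}-B_{i'}$. No smaller absolute constant works (Section 5).

**Non-participants:** The bound in [1] has $B_{K^*}-B_i$ in place of $g_{b,i}$, and no factor $4$. Section 5 shows that the gap must change, and that even then a factor of at least $\sqrt2$ is needed. We do not claim that $4$ is optimal. It is the product of two factors of $2$ dropped in [1], one from the second confidence width and one from $\sum_{k\le n}k^{-1/2}\le2\sqrt n$.

**Participants:** The bound in [1] depends on the valuations only through $\Delta$, even when $p^*$ does not clear the market. Section 5 refutes this. The sums in $C_b$ and $C_s$ account for that case.

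**Additive terms:** Theorem 1 of [1] ends with $MNb_{\max}\pi^2/6$, where $b_{\max}$ is not defined. Our term $4(M+N)V$ is smaller if $b_{\max}=5V$, or if $b_{\max}=V$ and $M,N\ge5$. The proof of Theorem 2 in [1] produces an additive term of the same form, although the statement omits it.

### 4.1 Proof Outline of Regret Upper Bounds

The complete proofs are in Appendix A.

**One agent:** An agent's *concession* is the amount by which she overbids as a buyer, or underbids as a seller. Over her trades after the first, the parts of her concessions above any level $y$ total at most $W^2/y$ in expectation. This fact does not involve the mechanism.

**One round:** The units go to the $M$ highest bidders among all $M+N$ agents. Every wrong holder therefore bids at least as much as every displaced one. Any pairing of the two groups charges the lost welfare to concessions.

**The price:** Suppose all concessions are nonnegative. If a non-participant buyer $k$ trades, then each participant buyer loses at most $b_k(t)-p^*$, whether or not she trades herself. Otherwise she loses at most half the concession of buyer $K^*$. In both cases the loss is charged to a buyer who trades.

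## 5 Lower Bounds

The following market justifies the first three changes listed in Section 4. The proof is in Appendix B.

**Proposition 4.** *Take $M=N=2$, $V=1$, zero noise and a common parameter $\alpha\ge4$. For $0<\varepsilon\le1/8$, let*
$$(B_1,B_2)=(1,\tfrac34-\varepsilon),\qquad(S_1,S_2)=(0,\tfrac34+\varepsilon).$$

*(a) For fixed $\varepsilon$, as $T\to\infty$,*
$$R_{SW}(T)\sim\frac{4\alpha\log T}{S_2-B_2},\qquad R_{b,2}(T)\sim\frac{2\alpha\log T}{S_2-B_2}.$$

*(b) For $\varepsilon=T^{-1/2}$, we have $R_{b,1}(T)=T/4-O_\alpha(1)$.*

In this market $K^*=1$, $p^*=1/2$, $\Delta\ge1/8$ and $g_{b,2}=S_2-B_2=2\varepsilon$.

Letting $\varepsilon\to0$ in (a) shows that the factor in the third sum of Theorem 1 must be at least $4\alpha/(2+\sqrt\alpha)^2$. This exceeds $1$ for every $\alpha>4$ and tends to $4$ as $\alpha\to\infty$.

Part (a) also shows that $B_1-B_2$, which stays above $1/4$, cannot control the regret of buyer 2. With the gap $g_{b,2}$, the factor must be at least $\sqrt2\,\alpha/(2+\sqrt\alpha)^2$, which tends to $\sqrt2$.

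Part (b) rules out a participant bound of the form $O(\sqrt{T\log T}+\Delta^{-1}\log T)$ for general markets.

## 6 Related Work

**Learning in double auctions:** The model, the bidding rule and the form of the bounds are due to Basu and Sankararaman [1]. So are the observation that confidence bound bids give $K(t)\ge K^*$ and the division of welfare loss into three kinds of pairs. We reprove both. The main new step is the one-round inequality (4), which replaces their bounds on missed trades and cumulative price error.

**Classical double auctions:** Viewing the mechanism as giving $M$ units to the $M$ highest pooled bids is standard. See Satterthwaite and Williams [2] and Wurman, Walsh and Wellman [3].

**Combinatorial bandits:** Counting the plays during which a confidence width exceeds a gap is the classical UCB argument [4]. Kveton et al. [5] pair chosen items with optimal ones in matroid bandits, and obtain one regret term per suboptimal item, as in Corollary 3. Their theorem does not apply directly, because a seller is observed when she is *not* a holder. Subtracting a threshold from each error before summing is closely related to the reverse amortization of Wang and Chen [6].

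**Concentration:** Lemma 5(a) uses the standard method of bounding a curved boundary by lines on geometric blocks. See Howard et al. [7].

## 7 Conclusion and Future Work

The regret guarantees for confidence bound bidding follow from a single-agent estimate and deterministic facts about one round of the auction. We leave open the best absolute factor in the non-participant bound, which lies between $\sqrt2$ and $4$.

## Appendix A: Proofs from Section 4

The concession $d_a(t)$ of agent $a$ is $b_i(t)-B_i$ for a buyer and $S_j-s_j(t)$ for a seller. Call $a$ *faulty* in round $t$ if $d_a(t)<0$ or if she trades for the first time in that round. Define
$$x_a(t)=\begin{cases}d_a(t)&\text{if $a$ trades in round $t$ and is not faulty,}\\0&\text{otherwise.}\end{cases}$$
Thus $x_a(t)\ge0$. Rounds are counted up to the horizon $T$.

**Lemma 5.** *Fix an agent $a$, a set $A$ of agents and a number $y>0$.*

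*(a) The expected number of rounds in which $a$ is faulty is at most $4$.*

*(b) The expected number of rounds in which all members of $A$ trade, none is faulty, and their concessions sum to at least $y$ is at most $|A|^2W^2/y^2$.*

*(c) $\mathbb E\sum_t(x_a(t)-y)^+\le W^2/y$.*

*Proof.* Whether an agent trades is decided before the noise of that round is drawn. We may therefore draw her successive noise terms in advance as an i.i.d. sequence. Let $\xi_n$ be the sum of the first $n$ terms, with the sign reversed for a seller. If $n=n_a(t)\ge1$, then (1) reads
$$d_a(t+1)=\frac{\xi_n/\sqrt n+\sqrt{\alpha_a\log t}}{\sqrt n}.\tag{2}$$
An agent without samples has a nonnegative concession.

(a) Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches a level $h$ with probability at most $1/h$. Applied to $\exp(-2v\xi_n-2v^2n)$, it gives
$$\mathbb P(\exists n:\ -\xi_n\ge u+vn)\le e^{-2uv}\qquad(u,v>0).$$

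Let $t\ge2$. By (2), $d_a(t+1)<0$ requires $-\xi_n>2\sqrt{n\log t}$ for some $1\le n\le t$. On a block $r^2\le n\le4r^2$, concavity gives $\sqrt n\ge(2r+n/r)/3$. Taking $u=\frac{4r}3\sqrt{\log t}$ and $v=\frac2{3r}\sqrt{\log t}$, we see that the block contains such an $n$ with probability at most $t^{-16/9}$.

The blocks with $r^2=4^k<t$ cover $[1,t]$. Hence the expected number of negative concessions from round 3 on is at most
$$\sum_{k\ge0}\sum_{t>4^k}t^{-16/9}\le\frac97\sum_{k\ge0}4^{-7k/9}<2.$$
Round 2 and the first trade add at most two faulty rounds.

(b) Let $Z_a=\max_{1\le n<T}(\xi_n/\sqrt n)^+$. The Chernoff bound and a union bound give $\mathbb P(Z_a^2>z)\le(T-1)e^{-z/2}$, so
$$\mathbb EZ_a^2\le\int_0^\infty\min\{1,(T-1)e^{-z/2}\}\,dz=2\log(T-1)+2\le4\log T.$$
Thus $X_a=Z_a+\sqrt{\alpha_{\max}\log T}$ has $L^2$ norm at most $W$.

Suppose there are $k\ge1$ rounds of the stated kind. In the last of them, each member of $A$ already has at least $k$ samples: one from her first trade and one from each of the other $k-1$ rounds. By (2), $y\le\sum_{a\in A}X_a/\sqrt k$. So the number of rounds is at most $(\sum_{a\in A}X_a)^2/y^2$, and the triangle inequality in $L^2$ gives the claim.

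(c) The sum equals $\int_y^\infty\#\{t:x_a(t)\ge z\}\,dz$. By (b), its expectation is at most $\int_y^\infty W^2z^{-2}\,dz=W^2/y$. ∎

### A.1 Social welfare regret

Call an agent *misallocated* if she is an idle participant or a trading non-participant.

**Lemma 6.** *In each round, the misallocated agents can be split into pairs whose costs are each at most $V$ and sum to the welfare loss. A pair with no faulty member has one of three types:*

1. *buyers $i\le K^*<i'$, with cost $B_i-B_{i'}\le x_{b,i'}(t)$;*
2. *sellers $j\le K^*<j'$, with cost $S_{j'}-S_j\le x_{s,j'}(t)$;*
3. *a buyer $i'>K^*$ and a seller $j'>K^*$, with cost $S_{j'}-B_{i'}\le x_{b,i'}(t)+x_{s,j'}(t)$.*

*Proof.* Let $H$ and $H^*$ be the sets of holders under the actual and truthful bids. Both have size $M$, so we can match $H\setminus H^*$ with $H^*\setminus H$, and we do so arbitrarily. The cost of a pair is the valuation of its member in $H^*$ minus that of its member in $H$.

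The set $H\setminus H^*$ consists of trading buyers $i'>K^*$ and idle sellers $j\le K^*$. The set $H^*\setminus H$ consists of idle buyers $i\le K^*$ and trading sellers $j'>K^*$. For a pair with no faulty member, the mechanism gives
$$b_{i'}\ge b_i\ge B_i,\qquad s_{j'}\le s_j\le S_j,\qquad b_{i'}\ge s_{j'}$$
in types 1, 2 and 3 respectively. These are the stated inequalities. In the fourth combination, $i$ and $j$ are both idle, so $b_i<s_j$. This contradicts $b_i\ge B_i\ge S_j\ge s_j$. ∎

*Proof of Theorem 1.* By Lemma 5(a), pairs with a faulty member cost at most $4(M+N)V$ in total, in expectation. Now fix a pair of one of the three types, with cost $y$. Apply Lemma 5(b) to the set of its trading members. In expectation, the pair occurs without a faulty member at most $W^2/y^2$ times for types 1 and 2, and at most $4W^2/y^2$ times for type 3. Multiply by $y$ and sum over pairs. ∎

*Proof of Corollary 3.* A pair of cost $y$ with no faulty member contains a non-participant $a$ with $g_a\le y\le2x_a(t)$. Hence
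$$y\le g_a\mathbf 1\big(x_a(t)\ge g_a/2\big)+2\big(x_a(t)-g_a/2\big)^+.$$
By Lemma 5(b) and (c), each of the two terms has expected sum over $t$ at most $4W^2/g_a$. Sum over $a$ and add the cost of the pairs with a faulty member. ∎

### A.2 Individual regret

*Proof of Theorem 2.* The reflection $z\mapsto V-z$ of valuations, bids and prices exchanges buyers with sellers. It preserves the mechanism, the bidding rule and all utilities. So it suffices to treat buyers, and we write $x_k$ and $g_k$ for $x_{b,k}$ and $g_{b,k}$. Put $m=M-K^*+1$.

Call a round *good* if nobody is faulty, and *bad* otherwise. By Lemma 5(a), the expected number of bad rounds is at most $4(M+N)$.

**Non-participants.** Let $i>K^*$. If she trades in a good round, she lies in a pair of type 1 or 3. So either $x_i(t)\ge g_i$, or some seller $j'>K^*$ trades and $x_i(t)+x_{s,j'}(t)\ge g_i$. Lemma 5(b) gives
$$\mathbb E\,\#\{\text{good rounds in which $i$ trades}\}\le\big(1+4(M-K^*)\big)\frac{W^2}{g_i^2}\le\frac{4mW^2}{g_i^2}.\tag{3}$$

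A buyer never pays more than her bid. So she loses at most $V$ in her first trade. In each later trade she loses at most $x_i(t)\le(x_i(t)-y)^++y$, for any $y>0$. By Lemma 5(c) and (3),
$$R_{b,i}(T)\le V+\frac{W^2}y+y\Big(\frac{4mW^2}{g_i^2}+4(M+N)\Big).$$
The choice $y=g_i/(2\sqrt m)\le V/2$ gives the stated bound.

**Participants.** Let $i\le K^*$. Her regret in round $t$ is $\rho(t)=p(t)-p^*$ if she trades and $\rho(t)=B_i-p^*$ if she is idle. There are three cases.

*The round is good and some buyer $k>K^*$ trades.* Then $p(t)\le b_k(t)$. If $i$ is idle, then also $B_i\le b_i(t)\le b_k(t)$. Either way, since $\Delta\le|B_k-p^*|$,
$$\rho(t)\le b_k(t)-p^*=x_k(t)+B_k-p^*\le(x_k(t)-\Delta)^++2(B_k-p^*)^+.$$

*The round is good and no buyer $k>K^*$ trades.* All concessions are nonnegative, so $b_{(K^*)}\ge B_{K^*}\ge S_{K^*}\ge s_{(K^*)}$. Hence $K(t)\ge K^*$, and the trading buyers are exactly $1,\dots,K^*$. In particular $i$ trades, and $p(t)\le(b_{K^*}(t)+S_{K^*})/2$. Therefore $\rho(t)\le x_{K^*}(t)/2$.

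*The round is bad.* If $i$ is idle, then $\rho(t)\le V$. If she trades, then $\rho(t)\le b_i(t)\le V+x_i(t)$. Since $\Delta\le V$, in both cases $\rho(t)\le2V+(x_i(t)-\Delta)^+$.

Thus every round satisfies
$$\begin{aligned}\rho(t)\le{}&\tfrac12x_{K^*}(t)+(x_i(t)-\Delta)^++\sum_{k>K^*}(x_k(t)-\Delta)^+\\&+2\sum_{k>K^*}(B_k-p^*)^+\,\mathbf 1(t\text{ good},\ k\text{ trades})+2V\,\mathbf 1(t\text{ bad}).\end{aligned}\tag{4}$$

Sum over $t$ and take expectations. By Lemma 5(c) with $y=W/\sqrt T$, the first term contributes at most $\frac12(W^2/y+yT)=W\sqrt T$. By Lemma 5(c) with $y=\Delta$, the next two terms together contribute at most $(N-K^*+1)W^2/\Delta$. By (3), the fourth term contributes at most $8mW^2\sum_{k>K^*}(B_k-p^*)^+/g_k^2$. The last term contributes at most $8(M+N)V$. These add up to the stated bound. ∎

## Appendix B: Proof of the Lower Bounds

*Proof of Proposition 4.* All four agents trade in round 1. We show by induction that buyer 1 and seller 1 always trade, and that buyer 2 and seller 2 trade in the same rounds.

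Let $n(t)$ be the second pair's common count, and put $w(t)=\sqrt{\alpha\log t/n(t)}$. In round $t+1$ the bids satisfy
$$b_1\ge1,\qquad s_1\le0,\qquad b_2=\tfrac34+(w(t)-\varepsilon),\qquad s_2=\tfrac34-(w(t)-\varepsilon).$$
So both pairs trade if $w(t)\ge\varepsilon$, and only the first pair trades otherwise. This completes the induction. Moreover, if $\varepsilon\le w(t)\le1/4$, then $b_2$ and $s_2$ are the marginal bids and the price is $3/4$.

(a) The count increases by one exactly when $n(t)\le\alpha\varepsilon^{-2}\log t$. Hence $n(T)\sim\alpha\varepsilon^{-2}\log T$ and $w(t)\to\varepsilon$. Each trade of the second pair loses $2\varepsilon$ of welfare. All but finitely many of these trades take place at the price $3/4$ and cost buyer 2 exactly $\varepsilon$. Since $S_2-B_2=2\varepsilon$, both formulas follow.

(b) For $2\le t<T$ we have $w(t)\ge\sqrt{4\log2/T}>\varepsilon$. So the second pair trades in every round except round 2, and $n(t)=t-1$ for $t\ge2$. Therefore $w(t)\le1/4$ after a number of rounds that depends only on $\alpha$. The prices in those initial rounds are bounded in terms of $\alpha$. In every later round, buyer 1 pays $3/4$ instead of $p^*=1/2$. ∎
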